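# The Price of Route Consistency in Euclidean Cyclic Inventory Routing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cyclic inventory routing plan is consistent if each vehicle drives the same full tour whenever it operates, and flexible if the tour may change between periods. We determine how much consistency can cost in the distributionally robust model of Jia et al. (2026), assuming Euclidean distances, an unlimited fleet, and no limit on tour length. For $N$ retailers in the plane, a cycle of $T$ periods, and no fixed vehicle cost, the worst-case ratio of the two optimal costs is $\Theta(\min\{T,N^{1/3}\})$. With fixed vehicle costs it is $O(\min\{T,N^{1/3}+\log T\})$. In any fixed dimension $d\ge2$, the exponent $1/3$ becomes $(d-1)/(2d-1)$. The upper bound rests on a partition of the retailers that depends only on their locations. The lower bound needs only a bounded number of deliveries per retailer and cycle. It persists when each retailer may use a bounded number of fixed routes and, with $\sqrt T$ in place of $T$, when all mean demands are equal and constant.

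## 1. Introduction

Cyclic delivery plans are attractive because drivers, planners, and retailers can rely on them. A supplier must still decide how much of a plan to hold fixed. Jia et al. (2026) place several choices in one model, the distributionally robust cyclic inventory routing problem (DR-CIRP). Under their *flexible* policy, a vehicle serves a fixed cluster of retailers and chooses a new tour through part of it in each period. Under their *consistent* policy, it drives through the whole cluster whenever it operates. Both policies allow nonstationary demand and irregular replenishment intervals.

Jia et al. (2026) compare these policies numerically. Their larger consistent instances reach the time limit, so the observed gaps mix the cost of consistency with the difficulty of optimization. We ask how large the gap can be when both policies are solved to optimality.

The cost of consistency has mostly been studied by computation (Groër et al. 2009, Coelho et al. 2012). For constant demand rates, Chan et al. (1998) and Anily and Bramel (2004) analyze fixed-partition policies on random networks. Diabat et al. (2021), the closest work in inventory routing, study two fixed-partition policies over a finite horizon and include a worst-case analysis. If a vehicle keeps a fixed visiting order but may skip retailers, a spacefilling curve loses only a factor $O(\log N)$ in the plane (Platzman and Bartholdi 1989). To our knowledge, the growth rate for planar routes without skipping has not been determined.

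The strongest published bound that we know to apply comes from universal optimization. Using the universal set cover theorem of Jia et al. (2005), Ezra et al. (2026) show that every monotone subadditive cost on $N$ items admits a partition such that paying for all parts that meet a set loses a factor $O(\sqrt{N\log N})$. On trees they prove that $\Theta(\sqrt N)$ is the right order. We show that Euclidean networks have a strictly smaller exponent, and we find its interaction with the cycle length.

The paper makes three contributions, all for Euclidean networks with an unlimited fleet and no tour-length limit.

- We construct a partition that loses a factor $O(N^{1/3})$ in the plane on every set of retailers simultaneously. It has few clusters, so it also controls fixed vehicle costs.
- We construct planar instances with $O(T^3)$ retailers on which every consistent plan loses a factor $\Omega(T)$. Without fixed vehicle costs, this determines the price of consistency up to constants for all $N$ and $T$. Both constructions extend to every fixed dimension $d\ge2$.
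- We show that a bounded overlap between routes does not change this order. For $T\ge N^{2/3}$, the planar loss $\Omega(N^{1/3})$ occurs even when only the deviation bounds of the ambiguity set vary across retailers and periods.

Section 2 gives the model and the main theorem. Section 3 builds consistent plans, Section 4 builds worst-case instances, and Section 5 concludes. The Appendix contains the proofs.

### 1.1. Notations

We write $[n]=\{1,\dots,n\}$, $x^+=\max\{x,0\}$, and $x^-=\max\{-x,0\}$. For a point $x$, the Euclidean norm is $|x|$, the maximum norm is $\|x\|$, and $B(x,r)$ is the closed Euclidean ball of radius $r$. The dimension $d\ge2$ is fixed, and
$$\alpha=\frac{d-1}{2d-1}.$$
Constants in asymptotic notation depend only on $d$ unless stated otherwise.

## 2. Problem Description

The warehouse is at the origin of $\mathbb R^d$, and retailer $i$ is at $x_i$. For a set $S$ of retailers, $\tau(S)$ is the length of a shortest tour through the warehouse and $S$, with $\tau(\emptyset)=0$. The periods $[T]$ repeat cyclically. The ambiguity set $\mathcal P$ contains the distributions under which each demand $\zeta^i_t$ lies in $[\underline\zeta^i_t,\bar\zeta^i_t]\subset\mathbb R_+$, has mean $\mu^i_t$, and has mean absolute deviation at most $\sigma^i_t$.

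**Assumption 1 (Fleet).** Any number of vehicles may be activated, and tour lengths are not limited.

### 2.1. Replenishment Plans

We use the deterministic reformulation of the DR-CIRP that Jia et al. (2026) solve. A *plan* consists of a partition $\mathcal C$ of the retailers into clusters, one per vehicle, a nonempty set $R_i\subseteq[T]$ of replenishment periods for each retailer, and nonnegative integer order-up-to levels $s_{it}$ for $t\in R_i$.

Let $S_t=\{i:t\in R_i\}$. For $t\in R_i$, let $t_-$ be the previous replenishment period of $i$. Let $\mathcal J_{it}$ be the cyclic interval that starts at $t$ and ends just before the next replenishment. A plan is feasible if
$$s_{it}\le\sum_{t'\in\mathcal J_{it}}\bar\zeta^i_{t'},\qquad s_{it}-s_{it_-}+\sum_{t'\in\mathcal J_{it_-}}L^i_{t'}\ge0\qquad\forall i,\ t\in R_i,\tag{1}$$
$$\sum_{i\in C\cap S_t}\Bigl(s_{it}-s_{it_-}+\sum_{t'\in\mathcal J_{it_-}}U^i_{t'}\Bigr)\le Q\qquad\forall C\in\mathcal C,\ t\in[T].\tag{2}$$
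Here $Q$ is the vehicle capacity. The constants $L^i_t$ and $U^i_t$ are the worst-case quantiles from the overshoot and capacity chance constraints. We use only that $\underline\zeta^i_t\le L^i_t\le U^i_t\le\bar\zeta^i_t$.

For $t'\in\mathcal J_{it}$, the net inventory $I_{it'}$ is $s_{it}$ minus the demand in periods $t,\dots,t'$. With unit holding cost $h$ and unit backorder cost $b$, the inventory cost per cycle is
$$\sum_i\sum_{t\in R_i}\ \sup_{\mathbb P\in\mathcal P}\mathbb E_{\mathbb P}\sum_{t'\in\mathcal J_{it}}\bigl(hI_{it'}^++bI_{it'}^-\bigr).$$

### 2.2. Service Policies

The two policies have the same feasible plans and differ in the distance driven per cycle:
$$\text{flexible: }\ \sum_{C\in\mathcal C}\sum_{t\in[T]}\tau(C\cap S_t),\qquad\quad\text{consistent: }\ \sum_{C\in\mathcal C}\tau(C)\,\Bigl|\bigcup_{i\in C}R_i\Bigr|.$$
The total cost per cycle is $Tp|\mathcal C|$, plus $\rho$ times the distance, plus the inventory cost. Here $p\ge0$ is the fixed cost per vehicle and period, and $\rho$ is the cost per unit distance.

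**Definition 1 (Price of route consistency).** Consider feasible instances in $\mathbb R^d$ with at most $N$ retailers, cycle length $T$, and positive optimal flexible cost. Let $\Gamma_d(N,T)$ be the supremum of the optimal consistent cost divided by the optimal flexible cost. Let $\Gamma^0_d(N,T)$ be the same supremum over instances with $p=0$.

Each policy chooses its own clusters, replenishment periods, and order-up-to levels in this comparison.

**Theorem 1.** *Under Assumption 1, for every fixed $d\ge2$ and all $N,T\ge1$,*
$$\Gamma^0_d(N,T)=\Theta\bigl(\min\{T,N^\alpha\}\bigr)\qquad\text{and}\qquad\Gamma_d(N,T)=O\bigl(\min\{T,N^\alpha+\log T\}\bigr).$$
*In particular, $\Gamma_d(N,T)=\Theta(\min\{T,N^\alpha\})$ whenever $T\le2^{N^\alpha}$.*

## 3. Constructing Consistent Plans

We turn a flexible plan into a consistent one by splitting its clusters and keeping all replenishment decisions.

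### 3.1. Cluster Refinement

**Proposition 1.** *Splitting the clusters of a feasible plan preserves feasibility and inventory cost. Moreover, a cluster with flexible distance $F$ can be split into at most $T$ clusters whose total consistent distance is at most $(T+1)F/2$.*

For a weekly cycle and $p=0$, the price is therefore at most 4. Longer cycles call for a partition that uses the geometry.

### 3.2. A Location-Based Partition

**Theorem 2.** *Let $V$ be a set of $n$ retailers in $\mathbb R^d$. Let $\phi$ be the number of intervals $[2^j,2^{j+1})$, $j\in\mathbb Z$, that contain some $|x_i|$. There is a partition $\mathcal C$ of $V$ into $O(n^\alpha+\phi)$ clusters such that*
$$\sum_{C\in\mathcal C:\,C\cap S\ne\emptyset}\tau(C)=O(n^\alpha)\,\tau(S)\qquad\text{for every }S\subseteq V.\tag{3}$$

The construction takes polynomial time. We identify retailers with their locations, counted with multiplicity, and set $M=\lceil n^{1-\alpha}\rceil$.

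**Centers.** Let $r(x)$ be the smallest radius for which $B(x,r(x))$ contains at least $M$ retailers. Scan the retailers in nondecreasing order of $r(x)$, and keep each ball that is disjoint from those already kept. Let $Z$ consist of the centers of the kept balls and the warehouse. Define $f(x)=\operatorname{dist}(x,Z)$ for all $x\in\mathbb R^d$.

**Cells.** A retailer has *level* $j$ if $2^j\le f(x)<2^{j+1}$. For each $j$, fix a grid of half-open cubes of side $2^{j-2}/d$. A *cell* is the set of level-$j$ retailers in one such cube.

**Clusters.** For a retailer with $f(x)>0$, let $Y(x)=Z\cap B(x,10f(x))$. Call $x$ *remote* if $0\notin Y(x)$ and $\operatorname{diam}Y(x)\le f(x)$. We form three kinds of clusters.

1. The retailers located at one point of $Z$ form a *point cluster*.
2. The nonremote retailers of one cell form a *local cluster*.
3. The remote retailers with a common set $Y(x)$ are sorted by $f$ and cut into consecutive groups of $M$, the last possibly smaller. Each group is a *remote cluster*.

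The selection of centers follows Mettu and Plaxton (2003), and the cells form a Whitney decomposition. Merging scales around an isolated group of centers is familiar from box-decomposition trees (Arya et al. 1998) and from the annulus decompositions of Grigor'yan et al. (2004).

The property we need is that the clusters met by any tour have total diameter at most a constant times the tour's length. Driving inside these clusters then loses a factor $O(M^{1-1/d})$, and reaching them loses a factor $O(n/M)$. Our choice of $M$ balances the two.

**Remark 1 (Tour-length limits).** For $p=0$, the upper bound in Theorem 1 also holds under any limit $\bar L\ge3\max_i|x_i|$. The clusters constructed for Proposition 1 are subsets of flexible tours. In Theorem 2, a tour longer than $\bar L$ can be cut into at most $4\tau(C)/\bar L$ arcs of length at most $\bar L/3$. The retailers on each arc have a feasible tour, and (3) loses a factor of at most 4. ∎

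**Remark 2 (Online replenishment).** Lemma 1.1 of Ezra et al. (2026) turns a partition satisfying (3) with factor $\beta$ into a $2\beta$-competitive algorithm for non-clairvoyant joint replenishment with delay. For planar tour costs, Theorem 2 therefore improves their ratio $O(\sqrt{n\log n})$ to $O(n^{1/3})$. ∎

## 4. Worst-Case Instances

### 4.1. Prescribed Replenishment Periods

Demand data can force any pattern of deliveries.

**Proposition 2.** *Fix retailer locations, nonempty sets $D_i\subseteq[T]$, and $H>0$. There are an ambiguity set and values of $h$, $b$, and $Q$ such that:*

*(i) some feasible plan has one cluster, $R_i=D_i$ for all $i$, and inventory cost at most 1;*

*(ii) every plan with $D_i\not\subseteq R_i$ for some $i$ has inventory cost at least $H$.*

**Remark 3 (Very long cycles).** The term $\log T$ in Theorem 1 cannot simply be deleted. Put retailer $i\in[N]$ at distance $N^{-2i}$ on a ray. Take $T=N^{2N}$, $D_i=[N^{2i}]$, $Tp=N$, $\rho=1$, and $H=N^2$. The flexible optimum is at most $3N+1$. A consistent plan pays $H$, or activates $N$ vehicles, or puts two retailers on one route and drives at least $2N^2$. The ratio is at least $N/4=\Omega(\log T/\log\log T)$. ∎

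### 4.2. A Network of Diverging Lanes

A *fixed route* is a pair $(C,D)$ of a set of retailers and a set of periods, and its distance is $|D|\,\tau(C)$. A family of fixed routes *$m$-covers* retailer $i$ if it has a subfamily of at most $m$ routes through $i$ whose periods together include $D_i$. A consistent plan with $D_i\subseteq R_i$ 1-covers $i$.

**Theorem 3.** *Fix $m\ge1$. For every sufficiently large integer $\Lambda$, with $T_0=\Lambda^{d-1}$, there are $n\le\Lambda^{2d-1}$ retailers in $\mathbb R^d$ and nonempty sets $D_i\subseteq[T_0]$ of size $O(1)$ such that:*

*(i) $\sum_{t\in[T_0]}\tau(\{i:t\in D_i\})=O(n)$;*

*(ii) every family of fixed routes that $m$-covers each retailer of a set $W$ has total distance $\Omega(T_0|W|)$.*

*The constants depend only on $d$ and $m$.*

The case $m=1$ shows that the factor $n^\alpha$ in (3) is best possible. Larger $m$ shows that bounded overlap between routes gains at most a constant factor in the worst case.

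The proof has a geometric part and a probabilistic part. First we place retailers near the crossings of random lines, keeping only crossings where nearby lines separate quickly. The retailers attached to one line form a *lane*. Lanes from different lines count as different, even if they are equal as sets.

**Lemma 1.** *For every $K\ge1$ there are $\theta>0$ and $\kappa\ge1$ with the following property. Let $\Lambda$ be sufficiently large, $T_0=\Lambda^{d-1}$, and $A=T_0\Lambda$. There are $T_0^2$ lanes and $n$ retailers, with $\theta T_0A\le n\le T_0A$, at distinct points of $\mathbb Z^d$ at distance at least $A$ from the warehouse, such that:*

*(a) each retailer belongs to exactly $K$ lanes, and each lane has at most $3^{d-1}\Lambda$ retailers;*

*(b) the union of any $j$ lanes has a tour of length at most $6A+O(j\Lambda)$;*

*(c) if sets $X,X'$ of retailers have maximum-norm diameter at most $r$, where $r\ge1$, and two different lanes each meet both sets, then $\|x-x'\|<\kappa r^4$ for all $x\in X$ and $x'\in X'$.*

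Next we give each lane a random period. A route that operates in a fraction $q$ of the periods can then serve only $O(q)$ retailers per unit of tour length, however its periods are chosen.

**Lemma 2.** *Let $k=16d(5d+2)$ and $K\ge k$. There is $q_0>0$, depending only on $d$ and $K$, such that the lanes of Lemma 1 can be assigned periods in $[T_0]$ with the following property. If $D\subseteq[T_0]$ and every retailer of a set $C$ belongs to at least $k$ lanes with periods in $D$, then*
$$|D|\,\tau(C)\ge q_0T_0|C|.\tag{4}$$

Retailers on a common lane are dependent at arbitrarily large distances, and (4) must hold for all $2^{T_0}$ sets $D$. Property (c) limits this dependence. It lets us combine three known devices: counting embedded trees as in percolation theory (Ráth 2015), maximal disjoint families (Erdős and Tetali 1990), and a multiscale sparsity argument in the style of Gács (see Durand et al. 2012).

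### 4.3. Constant Mean Demand

The instances of Proposition 2 have strongly seasonal means. Seasonal uncertainty alone also produces a polynomial price.

**Proposition 3.** *Under Assumption 1, restrict Definition 1 to instances with $p=0$ in which all demands have mean 1 and the same support interval. The price is then $\Omega(\min\{\sqrt T,N^\alpha\})$. Hence it is $\Theta(N^\alpha)$ for $T\ge N^{2\alpha}$.*

## 5. Conclusion

In the plane, under Assumption 1 and without fixed vehicle costs, route consistency costs a worst-case factor of order $\min\{T,N^{1/3}\}$. This order can be achieved without changing any replenishment decision, and reoptimizing those decisions cannot improve it. A fixed visiting order loses only $O(\log N)$, so the polynomial loss is due to the prohibition on skipping retailers.

The constants in our lower bound are very small, and it says little about short cycles. With fixed vehicle costs, we have not determined the exact order for all $T>2^{N^\alpha}$. We also leave open whether $\sqrt T$ is tight in Proposition 3, and what the price is when the whole ambiguity set is stationary.

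## Appendix. Proofs

### A.1. Proof of Proposition 1

Constraints (1) and the inventory cost do not involve the partition. By (1) and $U^i_t\ge L^i_t$, every summand in (2) is nonnegative. Hence (2) also holds for subsets of a cluster.

Let $V$ be a cluster and $\ell_t=\tau(V\cap S_t)$. Relabel the periods so that $\ell_1\le\dots\le\ell_T$, and put $C_t=\{i\in V:\min R_i=t\}$. Then $\tau(C_t)\le\ell_t$, and $C_t$ is served in at most $T-t+1$ periods. By Chebyshev's sum inequality, the consistent distance is at most
$$\sum_t(T-t+1)\ell_t\le\frac{T+1}2\sum_t\ell_t.\qquad\square$$

### A.2. Proof of Theorem 2

Since $(1-\alpha)(1-1/d)=\alpha$, both $n/M$ and $M^{1-1/d}$ are $O(n^\alpha)$. We repeatedly use the fact that a ball of radius $O(2^j)$ meets $O(1)$ cells of level $j$.

**Step 1: Centers and cells.** The kept balls are disjoint, so $|Z|\le n/M+1$. Each ball $B(x,r(x))$ meets a kept ball of no larger radius, so $f(x)\le2r(x)$ for every retailer. The cell containing $x$ has diameter at most $f(x)/4<r(x)$. It therefore has fewer than $M$ retailers.

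If $x$ is remote, then
$$\operatorname{dist}(x,Y(x))=f(x),\qquad Y(x)\subseteq B(x,2f(x)),\qquad\operatorname{dist}(Y(x),Z\setminus Y(x))>8f(x).\tag{5}$$
Thus $Y(x)$ is a component of the graph on $Z$ that joins points at distance at most $f(x)$. Components of such threshold graphs are nested or disjoint. Hence remote retailers give at most $2|Z|$ different sets $Y(x)$.

**Step 2: Anchors.** For a local or remote cluster $C$, choose an *anchor* $x_C\in C$ that maximizes $f$, and put $\delta_C=f(x_C)$. Then $|C|\le M$ and $\operatorname{diam}C\le3\delta_C$. For a remote cluster, the second bound holds because all members are within $\delta_C$ of the set $Y(x_C)$, whose diameter is at most $\delta_C$.

Each cell contains $O(1)$ anchors. Indeed, it has at most one local anchor. If $x$ and $x'$ are remote retailers in the same cell of level $j$, then (5) gives $Y(x')\subseteq B(x,10f(x))$. Hence $Y(x')\subseteq Y(x)$, and by symmetry the two sets equal a common set $Y$. All remote retailers of level $j$ with this $Y$ lie within $2^{j+2}$ of any one point of $Y$, so there are $O(M)$ of them. They are consecutive in the sorted order and therefore meet $O(1)$ groups.

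**Step 3: Counting clusters.** There are at most $|Z|$ point clusters and at most $n/M+2|Z|$ remote clusters.

Call a local cluster *central* if $0\in Y(x_C)$. Then $\delta_C\le|x_C|\le10\delta_C$. Each dyadic interval for $|x_C|$ thus allows $O(1)$ levels and $O(1)$ cells, so there are $O(\phi)$ central clusters.

To count the other local clusters, order $Z$ so that each point after the first is farthest from its predecessors among the remaining points (Gonzalez 1985). Let $\varrho(w)$ be the distance from $w$ to its predecessors, with $\varrho=\infty$ for the first point. For every $\epsilon>0$, each point of $Z$ is within $\epsilon$ of a point with $\varrho>\epsilon$.

Let $C$ be local and not central. Its anchor is not remote, so there are $z,z'\in Y(x_C)$ with $\delta_C<|z-z'|\le20\delta_C$. Choose points with $\varrho>\delta_C/2$ within $\delta_C/2$ of $z$ and of $z'$. They are distinct, and the later one, $w$, satisfies
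$$\delta_C/2<\varrho(w)\le21\delta_C,\qquad|w-x_C|\le11\delta_C.$$
A given $w$ allows $O(1)$ levels and $O(1)$ cells for $x_C$. Hence there are $O(|Z|)$ such clusters. In total, $O(n^\alpha)$ clusters are not central.

**Step 4: Clusters met by a tour.** Fix $S\subseteq V$. Parametrize an optimal tour of $S$ by arc length, starting and ending at the warehouse. We claim that
$$\sum_{C\text{ local or remote},\ C\cap S\ne\emptyset}\delta_C=O(\tau(S)).\tag{6}$$

For each cluster in this sum, the tour contains a point $\xi$ with
$$|\xi-x_C|\le3\delta_C,\qquad\delta_C/2\le f(\xi)\le\delta_C.$$
For a local cluster, take $\xi\in C\cap S$. For a remote cluster, let $Y=Y(x_C)$. The distance to $Y$ is at most $\delta_C$ at a retailer of $C\cap S$, and by (5) it exceeds $8\delta_C$ at the warehouse. Take a point $\xi$ of the tour where it equals $\delta_C$. Then $|\xi-x_C|\le3\delta_C$, and (5) gives $f(\xi)=\delta_C$.

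Since $|\xi|\ge f(\xi)\ge\delta_C/2$, the tour continues for at least $\delta_C/4$ after $\xi$. Charge $C$ to this arc of length $\delta_C/4$. The function $f$ is 1-Lipschitz, so every point $\omega$ of the arc satisfies
$$\tfrac45f(\omega)\le\delta_C\le4f(\omega),\qquad|x_C-\omega|\le16f(\omega).$$
For a given $\omega$, these conditions confine $x_C$ to $O(1)$ cells. By Step 2, each point of the tour is charged by $O(1)$ clusters, which proves (6).

**Step 5: Tour lengths.** Any $M$ points in a cube of side $\delta$ in $\mathbb R^d$ lie on a closed tour of length $O(\delta M^{1-1/d})$ (Few 1955). Hence, for $x\in C\cap S$,
$$\tau(C)\le2|x|+O(n^\alpha\delta_C),$$
where $\delta_C=0$ for point clusters. For the $O(n^\alpha)$ clusters that are not central, use $2|x|\le\tau(S)$. For central clusters, use $|x|\le13\delta_C$. Summing and applying (6) gives (3). □

### A.3. Proof of Proposition 2

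Let $e^i_t=1$ if $t\in D_i$ and $e^i_t=0$ otherwise. For small $\eta>0$, give $\zeta^i_t$ the support $[e^i_t,e^i_t+2\eta]$, mean $e^i_t+\eta$, and deviation bound $\eta$. Set $h=b=H$ and $Q=\sum_{i,t}\bar\zeta^i_t$.

The one-cluster plan with $R_i=D_i$ and all levels equal to 1 satisfies (1) and (2). Its net inventories lie in $[-2\eta T,0]$, so its inventory cost is at most 1 for small $\eta$.

Now suppose that $t\in D_i\setminus R_i$. Then $t$ and its cyclic predecessor lie in the same replenishment interval, and $I_{i,t-1}-I_{it}=\zeta^i_t\ge1$. These two periods cost $H(|I_{i,t-1}|+|I_{it}|)\ge H$ under every distribution. □

### A.4. Proof of Lemma 1

Write points as $x=(z,y)\in\mathbb R\times\mathbb R^{d-1}$. A *line* is a graph $z\mapsto\beta+zv$ with slope $v\in[0,1]^{d-1}$. Its *offset* at $x$ is $\|\beta+zv-y\|$. The offsets of a line at $x$ and $x'$ differ by at most $2\|x-x'\|$.

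**Step 1: One block.** Draw $T_0$ independent lines, with $(\beta,v)$ uniform on the real box $[-2\Lambda,2\Lambda]^{d-1}\times[0,1]^{d-1}$. Fix $x\in\{1,\dots,\Lambda\}^d$. Conditional on its slope, a line has offset at most $r$ at $x$ with probability at most $(r/2)^{d-1}/T_0$. Equality holds for $r=1$.

Let $3\theta$ be the probability that a Poisson variable with mean $2^{1-d}$ is at least $K$. For large $\Lambda$, with probability at least $2\theta$, at least $K$ lines have offset at most 1 at $x$.

Call $x$ *irregular* if, for some $r\in\{1,2,4,\dots\}$, two lines have offsets at most $r$ at $x$ and slopes satisfying $\|v-v'\|\le\theta r^{-3}$. This has probability at most
$$\sum_r\frac12\Bigl(\frac r2\Bigr)^{2(d-1)}\bigl(2\theta r^{-3}\bigr)^{d-1}=\frac12\sum_r\Bigl(\frac\theta{2r}\Bigr)^{d-1}\le\frac\theta2.$$
Hence some outcome has at least $\theta\Lambda^d$ points that are not irregular and at which at least $K$ lines have offset at most 1. Place a retailer at each such point and attach it to exactly $K$ of these lines.

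Rounding up to a power of two gives the following property for every real $r\ge1$. Any two lines with offsets at most $r$ at a retailer satisfy
$$\|v-v'\|>\theta(2r)^{-3}.\tag{7}$$

**Step 2: The network.** Take $T_0$ copies of this block, translated along the first axis by $A+2j\Lambda$ for $j=0,\dots,T_0-1$. Each copy has its own $T_0$ lanes. The bounds on $n$ follow from $\Lambda^d=A$. A lane has at most $3^{d-1}$ retailers for each of the $\Lambda$ values of $z$, which gives (a).

For (b), drive along the first axis to $3A$ and back, making one excursion for each lane. When the retailers of a lane are sorted by $z$, consecutive ones are at maximum-norm distance at most $|z-z'|+2$. Every block lies within $O(\Lambda)$ of the axis. Each excursion therefore has length $O(\Lambda)$.

**Step 3: Divergence.** Let $\kappa=2600/\theta$, and take $x=(z,y)\in X$ and $x'=(z',y')\in X'$ as in (c). The two sets meet a common block. If $r\ge\Lambda$, then $\|x-x'\|\le3r<\kappa r^4$.

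If $r<\Lambda$, both sets lie in that block, because different blocks are more than $\Lambda$ apart. Both lines have offsets at most $1+2r\le3r$ at $x$ and at $x'$. Their difference thus has norm at most $6r$ at $z$ and at $z'$, so
$$|z-z'|\,\|v-v'\|\le12r.$$
By (7), $\|v-v'\|>\theta(6r)^{-3}$, and hence $|z-z'|<2592r^4/\theta$. Finally, $\|y-y'\|\le|z-z'|+6r$. This proves (c). □

### A.5. Proof of Lemma 2

Distances between retailers in this proof are in the maximum norm. Set
$$a=5d+2,\qquad g=2a,\qquad q_0=1/\max\{\kappa,\,2^K,\,8g3^d\},$$
so that $k=16da$. Give each lane an independent uniform period in $[T_0]$.

We may assume that $C$ and $D$ are nonempty. Write $u=|D|$ and $q=u/T_0$. Inequality (4) says that $|C|\le q\tau(C)/q_0$. Retailers are at distinct integer points, so $\tau(C)\ge|C|$, which settles the case $q>q_0$.

For $q\le q_0$, define the scales $r_j=q^{-a^j}$ for $j\ge0$. Let $J$ be the largest index with $r_J\le A$. It exists because $r_0\le T_0\le A$.

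**Step 1: Witnesses.** A *witness of height 0* is a retailer, called its root, together with $k$ of its lanes. A *witness of height $j+1$* is a sequence of $g$ witnesses of height $j$ whose roots

- are pairwise at distance at least $r_j^5$, and
- lie within $r_{j+1}/4$ of the first root.

Its root is the first root, and its retailers and lanes are those of its members. These definitions depend on $u$ but not on the random periods.

The retailers of a witness of height $j$ have diameter at most $r_j$. This follows by induction from $r_{j+1}/2+2r_j\le r_{j+1}$. Since $r_j^5\ge\kappa r_j^4$, Lemma 1(c) shows that two members of a witness of height $j+1$ share at most one lane.

Consequently, if each member has at least $\ell$ lanes, the witness has at least $g\ell-\binom g2$. By induction, a witness of height $j$ has at least $g^j(k-g/2)+g/2$ lanes. Put $\lambda=kg^J$. Every witness of height $J$ then has between $\lambda/2$ and $\lambda$ lanes.

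**Step 2: Counting witnesses.** Let $w_j$ be the maximum number of witnesses of height $j$ with a given root. At most $r_{j+1}^d$ integer points lie within $r_{j+1}/4$ of a root, so
$$w_0\le2^K\le q^{-1},\qquad w_{j+1}\le(r_{j+1}^dw_j)^g.$$
Thus $w_j\le q^{-c_jg^j}$, where $c_0=1$ and $c_{j+1}=c_j+da2^{-j}$. In particular, $c_j\le1+2da$.

The number of possible roots is $n\le A^2<r_{J+1}^2\le q^{-2ag^J}$. Since $1+2da+2a\le4da=k/4$, there are at most $q^{-\lambda/4}$ witnesses of height $J$.

**Step 3: Choosing the periods.** A *$D$-witness* is a witness all of whose lanes have periods in $D$. Let $\nu=\lceil12u/\lambda\rceil$. The probability that some $D$ of size $u$ has $\nu$ $D$-witnesses of height $J$, no two sharing a lane, is at most
$$\binom{T_0}u\bigl(q^{-\lambda/4}q^{\lambda/2}\bigr)^\nu\le(e/q)^uq^{3u}\le4^{-u}.$$
The sum over $1\le u\le q_0T_0$ is less than 1. Fix an assignment of periods for which none of these events occurs.

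**Step 4: Removing a few lanes.** Let $C$ and $D$ be as in the lemma, with $q\le q_0$. Take a maximal family of $D$-witnesses of height $J$ in which no two share a lane. It has fewer than $12u/\lambda$ members, and so fewer than $12u$ lanes.

Delete from $C$ all retailers on these lanes, and call the remainder $C_0$. By Lemma 1(a) and $\tau(C)\ge2A$,
$$|C\setminus C_0|\le12u\cdot3^{d-1}\Lambda=4\cdot3^dqA\le2\cdot3^dq\,\tau(C).\tag{8}$$
Let $C_j$ be the set of roots of $D$-witnesses of height $j$ whose retailers all lie in $C_0$. For $j=0$ this agrees with the definition of $C_0$, by the hypothesis on $C$. We have $C_0\supseteq C_1\supseteq\dots\supseteq C_J$, and maximality of the family gives $C_J=\emptyset$.

**Step 5: Summing over scales.** Fix $j<J$. Since $r_{j+1}\le A\le\tau(C)$, an optimal tour of $C$ can be cut into at most $8\tau(C)/r_{j+1}$ arcs of length at most $r_{j+1}/4$.

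Suppose an arc contains some $x\in C_j\setminus C_{j+1}$. Among the points of $C_j$ on this arc, take a maximal subset that contains $x$ and has pairwise distances at least $r_j^5$. It has fewer than $g$ points, since otherwise $x$ would belong to $C_{j+1}$. Every point of $C_j$ on the arc is within $r_j^5$ of this subset, so there are at most $g(3r_j^5)^d$ of them. Therefore
$$|C_j\setminus C_{j+1}|\le\frac{8g3^d\,r_j^{5d}}{r_j^{5d+2}}\,\tau(C)\le\frac{\tau(C)}{r_j}.$$
Summing over $j$ gives $|C_0|\le2q\,\tau(C)$. Together with (8),
$$|C|\le(2+2\cdot3^d)\,q\,\tau(C)\le q\,\tau(C)/q_0.\qquad\square$$

### A.6. Proof of Theorem 3

Apply Lemmas 1 and 2 with $K=mk$, and let $D_i$ be the set of periods of the lanes of retailer $i$. Then $|D_i|\le K$ and $n\le T_0A=\Lambda^{2d-1}$. By Lemma 1(b), the sum in (i) is at most $6AT_0+O(T_0^2\Lambda)=O(n)$.

For (ii), take $i\in W$. At most $m$ routes through $i$ account for the periods of its $mk$ lanes, so one of them accounts for at least $k$ lanes. Assign $i$ to that route. If $C'$ is the set assigned to the route $(C,D)$, then Lemma 2 gives
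$$|D|\,\tau(C)\ge|D|\,\tau(C')\ge q_0T_0|C'|.$$
Summing over the routes proves (ii). □

### A.7. Proof of Theorem 1

**Upper bounds.** Take an optimal flexible plan. Proposition 1 gives $\Gamma^0_d\le(T+1)/2$ and $\Gamma_d\le T$.

For the other bounds, let $V$ be a cluster with $n$ retailers and flexible distance $F$. Put the retailers with $|x_i|\le F/(nT)$ into one cluster. Its tour has length at most $2F/T$, so its consistent distance is at most $2F$.

Every other retailer is visited at least once, so $F/(nT)<|x_i|\le F/2$. Apply Theorem 2 to these retailers, with $\phi=O(1+\log(nT))$. This gives $O(N^\alpha+\log T)$ clusters. Summing (3) over the periods bounds their consistent distance by $O(N^\alpha)F$.

By Proposition 1, the refined plan is feasible and has the same inventory cost. Its distance grows by a factor $O(N^\alpha)$ and its vehicle cost by a factor $O(N^\alpha+\log T)$, as required.

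**Lower bound.** Let $\Lambda$ be the largest integer with $T_0=\Lambda^{d-1}\le\min\{T,N^\alpha\}$. Then $T_0\ge2^{1-d}\min\{T,N^\alpha\}$ and $\Lambda^{2d-1}\le N$. If $\Lambda$ is too small for Theorem 3, the claim follows from $\Gamma^0_d\ge1$.

Otherwise, apply Theorem 3 with $m=1$. Then apply Proposition 2 with cycle length $T$ and $H=T_0n$, and set $p=0$ and $\rho=1$. The flexible optimum is positive and $O(n)$. A consistent plan either has inventory cost at least $H$ or 1-covers every retailer. In both cases it costs $\Omega(T_0n)$. Hence $\Gamma_d\ge\Gamma^0_d=\Omega(T_0)$. □

### A.8. Proof of Proposition 3

Let $\Lambda$ be the largest integer with $T_0=\Lambda^{d-1}\le\min\{\sqrt T,N^\alpha\}$. As in Section A.7, we may assume that $\Lambda$ is large. Take the network of Theorem 3 with $m=1$, and divide the first $T_0^2$ periods into $T_0$ *slots* of $T_0$ consecutive periods.

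Give every demand mean 1 and support $[0,\bar\zeta]$, where $\bar\zeta=T^3+2$. Set $\sigma^i_t=2$ if $t$ is the first period of a slot $j\in D_i$, and $\sigma^i_t=0$ otherwise. Let $p=0$, $b=\rho=1$, $h=T^{-2}$, and $Q=nT\bar\zeta$.

**A flexible plan.** Use one cluster, and replenish $i$ up to level $T$ in the second period of each slot $j\in D_i$. This satisfies (1) and (2). In every replenishment interval, only the last period has uncertain demand. Backorders occur only there and have mean at most 1. The holding cost is at most $hT^2=1$ per retailer. By Theorem 3(i) and $|D_i|=O(1)$, the plan costs $O(n)$.

**Consistent plans.** Call $i$ *late* if it is not replenished during some slot $j\in D_i$. That slot then lies within one replenishment interval. Let $s$ be the order-up-to level of this interval.

- If $s>\bar\zeta/2$, let all demands equal 1. The holding cost is at least $h(\bar\zeta/2-1)=T/2$.
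- If $s\le\bar\zeta/2$, let the first demand of the slot be $\bar\zeta$ with probability $1/\bar\zeta$ and 0 otherwise, and let all other demands equal 1. The expected backorder is at least $1/2$ in every period of the slot.

Both distributions belong to $\mathcal P$, so each late retailer has inventory cost at least $T_0/2$.

Let $W$ be the set of retailers that are not late. Pair each cluster with the set of slots in which its vehicle operates. These fixed routes 1-cover $W$, and their total distance is at most that of the plan. By Theorem 3(ii), the plan costs at least
$$\Omega(T_0|W|)+\tfrac12T_0(n-|W|)=\Omega(T_0n).$$
The ratio is therefore $\Omega(T_0)$. For $T\ge N^{2\alpha}$, Theorem 1 gives the matching upper bound. □
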